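# Transaction Costs Determine the Minimax Regret of Online Window Size Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how hard it is to compete with all estimation windows of a rolling mean-variance portfolio at once. We take the cost-sensitive Markowitz experts of Liu and Hsieh (2026), one for every window size up to $N$, and study tracking regret over $T$ periods with $K$ switches. For a fixed number $m\ge5$ of assets, a cost rate $0\le c\le10^{-3}$, and $N\le T/(K+1)\le N^{3/2}$, the minimax regret for large $N$ is of order
$$\sqrt{(K+1)\,T\,(\log\log N+c\log N)}.$$
Without costs, the $N$ windows are thus only as hard to track as $\log N$ unrelated experts. With costs, the no-trade region lets nearly equal windows keep different portfolios, and a fixed positive rate restores the full dependence on $N$. For growing $m$, our bounds match when $mc\le1/\log N$ and when $mc$ is bounded away from zero.

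***Keywords—*** Online Learning, Sliding Window, Minimax Regret, Transaction Costs, Mean-Variance Optimization

## 1 Introduction

A rolling portfolio depends on the length of its estimation window, and the best length is known only in hindsight. Liu and Hsieh (2026) treat each candidate length as an expert that solves a mean-variance problem with a turnover penalty, and they aggregate these experts online. Their regret bound counts the experts but does not use how they are built. Yet a 250-day window and a 251-day window share almost all of their data. This raises two questions: how many windows are effectively different, and does that number depend on the cost rate?

Window selection has a long statistical literature. For example, Pesaran and Timmermann (2007) and Inoue et al. (2017) choose windows under structural breaks and time-varying parameters, and Li et al. (2026) select them adaptively for risk forecasting. Wang et al. (2026) aggregate least-squares forecasters over a geometric grid of memory lengths, which approximates the length that optimizes a tracking bound. These results do not give the minimax regret against the realized performance of every window.

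In online learning, Blum and Burch (2000) study experts with movement costs, and Jacobsen et al. (2026) obtain strongly adaptive bounds when these costs vary in time. Using Fixed Share (Herbster and Warmuth, 1998), Liu and Hsieh (2026) bound the cost-sensitive tracking regret against $N$ experts by $O\big(\sqrt{T[(K+1)\log N+K\log(eT/K)]}\big)$. The shifted-entropy update of Buchbinder et al. (2012) removes the second term, which leaves $O(\sqrt{(K+1)T\log N})$ as the benchmark for arbitrary experts.

Similarity among experts can be exploited by chaining; see Cesa-Bianchi and Lugosi (1999), Gaillard and Gerchinovitz (2015), and Cesa-Bianchi et al. (2017). Closest in spirit to our question, Han et al. (2013) bound the regret against families of history-dependent strategies, including regularized least squares. However, the experts considered here are not regularized. Markowitz weights are very sensitive to their inputs (Best and Grauer, 1991), and adjacent windows can hold disjoint sets of assets. Moreover, proportional costs create a no-trade region (see, e.g., Mei et al., 2016), so an expert's portfolio can depend on data that have left its window.

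Our main contribution is a pair of upper and lower bounds for these experts. For the upper bound, we show that nearby windows earn nearly the same returns on average over time, even when their portfolios differ. No assumption on the covariance matrices is needed. For the lower bound, we construct markets in which a faint signal sends nearby windows into different assets, and the transaction cost keeps them there while the returns diverge. The lower bound holds even for a learner that trades for free. The term $c\log N$ therefore comes from the inertia of the experts, an effect that an analysis of the learner's turnover cannot detect.

## 2 Problem Formulation

We use the model of Liu and Hsieh (2026), with the profit-and-loss criterion of their experiments. There are $m\ge2$ assets, one of which is risk-free with return zero. The returns $\mathbf y(t)\in[-\frac12,\frac12]^m$, $1-N\le t\le T$, are otherwise arbitrary. Portfolios lie in $\mathcal W:=\{\mathbf w\in\mathbb R^m_+:\mathbf 1^\top\mathbf w=1\}$, and $c\in[0,1]$ is the cost rate. We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constant factors.

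### 2.1 Sliding-Window Experts

Let $\mathcal N:=\{2,\dots,N\}$ with $N\ge3$. For $j\in\mathcal N$, let $\widehat{\boldsymbol\mu}_j(t)$ and $\widehat\Sigma_j(t)$ be the sample mean and sample covariance (with divisor $j-1$) of $\mathbf y(t-j),\dots,\mathbf y(t-1)$. Starting from a prescribed $\mathbf w_j(0)=\mathbf w_0$, expert $j$ holds
$$\mathbf w_j(t)\in\arg\max_{\mathbf w\in\mathcal W}\big\{f_{j,t}(\mathbf w)-c\|\mathbf w-\mathbf w_j(t-1)\|_1\big\},\qquad f_{j,t}(\mathbf w):=\widehat{\boldsymbol\mu}_j(t)^\top\mathbf w-\tfrac12\mathbf w^\top\widehat\Sigma_j(t)\mathbf w.\tag{1}$$
Our results hold for every $\mathbf w_0$ and every rule that breaks ties using past data.

### 2.2 Minimax Tracking Regret

For a portfolio sequence $\mathbf u$ with $\mathbf u(0)=\mathbf w_0$, define
$$\tilde\ell(\mathbf u,t):=-\mathbf u(t)^\top\mathbf y(t)+c\|\mathbf u(t)-\mathbf u(t-1)\|_1.$$
A *learner* chooses $\widehat{\mathbf w}(t)\in\mathcal W$ from the returns before time $t$. It is an *aggregation rule* if $\widehat{\mathbf w}(t)$ is always a convex combination of the $\mathbf w_j(t)$. Let $\mathcal J_{T,K}$ be the set of sequences in $\mathcal N^T$ with at most $K$ switches. The cost-sensitive tracking regret is
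$$R^c_{\rm track}(T,K):=\sum_{t=1}^T\tilde\ell(\widehat{\mathbf w},t)-\min_{\mathbf j\in\mathcal J_{T,K}}\sum_{t=1}^T\tilde\ell(\mathbf w_{j_t},t).$$

**Problem 2.1 (Minimax Window Size Selection).** Determine the order of
$$V:=\inf_{\text{learners}}\ \sup_{\text{returns}}\ R^c_{\rm track}(T,K).$$

We write $\tau:=T/(K+1)$ for the average length of a regime.

## 3 Theoretical Results

### 3.1 Minimax Regret Bounds

Define
$$\Lambda(x):=\min\big\{\log N,\ \log(m\log N)+x\,c\log N\big\},\qquad\kappa(\delta):=\min\{3^m,\ m\log(e+1/\delta)\},$$
with $\kappa(0):=3^m$. The function $\kappa$ is nonincreasing, and $\kappa\ge m$.

**Theorem 3.1 (Minimax Cost-Sensitive Tracking Regret).**

*(i) If $\tau\ge N$, then some aggregation rule satisfies, on every return sequence,*
$$R^c_{\rm track}(T,K)\lesssim\sqrt{(K+1)\,T\,\Lambda(\kappa(c))}.$$

*(ii) There is an absolute constant $N_0$ such that, if $m\ge5$, $0\le c\le10^{-3}$, $N\ge N_0$ and $N\le\tau\le N^{3/2}$, then*
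$$V\gtrsim\sqrt{(K+1)\,T\,\Lambda(m)}.$$
*This remains true if the learner pays no transaction costs.*

The two parts are proved in Sections 3.2 and 3.3.

**Corollary 3.2 (Matching Rates).** *Assume the conditions of Theorem 3.1(ii).*

*Case 1: For fixed $m$,* $V$ *is of order* $\sqrt{(K+1)T(\log\log N+c\log N)}$*, with constants depending only on $m$.*

*Case 2: For $mc\le1/\log N$,* $V\asymp\sqrt{(K+1)T\log\min\{N,m\log N\}}$.

*Case 3: For $mc\ge\varepsilon>0$,* $V$ *is of order* $\sqrt{(K+1)T\log N}$*, with constants depending only on $\varepsilon$.*

*In all remaining cases, the two bounds of Theorem 3.1 differ by a factor $O(\sqrt{\log(m\log N)})$.*

*Proof.* Case 1 follows from $\kappa\le3^m$. In Case 2, monotonicity of $x\log(e+1/x)$ gives $\kappa(c)\,c\log N\le\log(e+m\log N)$. In Case 3, $\Lambda(m)\ge\min\{1,\varepsilon\}\log N$. Finally, $mc>1/\log N$ implies $\kappa(c)\le m\log(e+m\log N)$. ∎

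*Remark 3.3 (Role of the Cost Rate).* In the bound of Liu and Hsieh (2026), varying $c$ over $[0,1]$ changes only a constant factor. By Case 1, for fixed $m$ and fixed $c\in(0,10^{-3}]$, the minimax regret exceeds its frictionless value by the unbounded factor $\Theta(\sqrt{\log N/\log\log N})$.

### 3.2 Hierarchical Aggregation for Window Selection

For $\mathcal V\subseteq\mathcal N$, define the *disagreement*
$$\rho_{\mathcal V}(t):=\max_{j,k\in\mathcal V}\big|(\mathbf w_j(t)-\mathbf w_k(t))^\top\mathbf y(t)\big|\le1.$$

**Lemma 3.4 (Disagreement of Nearby Windows).** *Let $\varepsilon>0$, $J=\min\mathcal V$ and $\max\mathcal V\le(1+\varepsilon)J$. Put $\delta:=3\varepsilon+c$. For every interval $I\subseteq\{1,\dots,T\}$,*
$$\sum_{t\in I}\rho_{\mathcal V}(t)^2\lesssim\delta\,\kappa(\delta)\,(|I|+J).$$

*Proof.* See Appendix A. ∎

The bound stops improving once $\varepsilon$ falls below $c$. We therefore refine the windows down to relative width $c$ and run one learner at each node of the resulting tree, in the manner of Cesa-Bianchi et al. (2017).

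*Step 1: Grouping.* The *cells of level $l$* are the sets of $j\in\mathcal N$ that share a value of $\lfloor2^l\log_2j\rfloor$. The ratio of two windows in such a cell is less than $1+2^{-l}$. Let $l_1$ be the least integer $l\ge0$ with $2^{-l}\le\max\{c,1/N\}$, and let $l_0:=\min\{l_1,\lceil2\log_2m\rceil\}$.

The root is $\mathcal N$, and its children are the cells of level $l_0$. There are at most $2m^2\log_2N$ of them. For $l_0\le l<l_1$, the children of a cell of level $l$ are the one or two cells of level $l+1$ inside it. The children of a cell of level $l_1$ are its experts.

*Step 2: Mixing.* A node with one child copies it. Suppose a node has $n\ge2$ children, with portfolio sequences $\mathbf u_1,\dots,\mathbf u_n$. It starts from the uniform distribution $\mathbf p(1)$ and sets
$$\mathbf p(t+1):=\arg\min_{\mathbf p}\Big\{\eta\sum_ip_i\,\tilde\ell(\mathbf u_i,t)+\mathrm{KL}(\mathbf p\,\|\,\mathbf p(t))\Big\},\tag{2}$$
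where $\mathbf p$ ranges over probability vectors with all $p_i\ge1/(2n)$. The node holds $\mathbf u(t):=\sum_iq_i(t)\mathbf u_i(t)$, where $q_i(t):=2p_i(t)-1/n$. The learner holds the portfolio of the root.

Update (2) is the projection update of Herbster and Warmuth (2001). In the variable $\mathbf q$, it is a shifted-entropy update as in Buchbinder et al. (2012). The next bound is standard for such updates.

**Lemma 3.5 (Regret at One Node).** *Suppose $\sigma(t)\ge c$ and $\sigma(t)\ge\max_{i,k}|\tilde\ell(\mathbf u_i,t)-\tilde\ell(\mathbf u_k,t)|$ for all $t$. For every interval $I$ and every child $i$,*
$$\sum_{t\in I}\big[\tilde\ell(\mathbf u,t)-\tilde\ell(\mathbf u_i,t)\big]\le\frac{2\log(2n)}\eta+2\eta\sum_{t\in I}\sigma(t)^2+2c.$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.1(i).* Consider a node $\mathcal V$ with $n\ge2$ children. Each child holds a convex combination of the experts in $\mathcal V$ and pays at most $2c$ per period. Hence Lemma 3.5 applies with $\sigma=\rho_{\mathcal V}+2c$. We claim that
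$$\sum_{t\in I}\sigma(t)^2\lesssim\nu\,(|I|+N),\qquad\nu:=\begin{cases}1&\text{at the root},\\ m(l+1)2^{-l}&\text{at level }l<l_1,\\ c\,\kappa(c)&\text{at level }l_1.\end{cases}$$
At the root, $\sigma\le3$. Elsewhere, apply Lemma 3.4 with $\varepsilon=2^{-l}$, and use $c^2\le\delta\kappa(\delta)$. For $l<l_1$ we have $c<2^{-l}$, so $2^{-l}\le\delta\le4\cdot2^{-l}$. A cell of level $l_1$ can contain two windows only if $2^{-l_1}>1/N$. In that case $2^{-l_1}\le c$, so $c\le\delta\le4c$. The claim follows because $\kappa$ is nonincreasing.

Choose $\eta:=\sqrt{\log(2n)/(\nu\tau)}$. Since $N\le\tau$, the regret of the node against any child on $I$ is
$$\lesssim\sqrt{\nu\tau\log(2n)}\,(1+|I|/\tau)+c.$$
Add these bounds along the path from the root to an expert $j$. The levels $l_0\le l<l_1$ contribute a bounded amount to $\sum\sqrt{\nu\log(2n)}$, because
$$\sum_{l\ge2\log_2m}\sqrt{m(l+1)2^{-l}}\lesssim1.$$
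The path has at most $l_1+2$ internal nodes, and $c\,(l_1+2)\lesssim1$. Therefore
$$\sum_{t\in I}\big[\tilde\ell(\widehat{\mathbf w},t)-\tilde\ell(\mathbf w_j,t)\big]\lesssim\sqrt{\tau\big[\log(m\log N)+\kappa(c)\,c\log N\big]}\,\big(1+|I|/\tau\big).$$
A comparator splits the horizon into at most $K+1$ intervals, over which $\sum_I(1+|I|/\tau)\le2(K+1)$. Since $(K+1)\sqrt\tau=\sqrt{(K+1)T}$, this gives the second term in the minimum defining $\Lambda$. When $\log N$ is the smaller term, attach all experts directly to the root and use the same argument. ∎

*Remark 3.6.* The same proof covers time-varying rates $c(t)\le c$. It also covers any loss $\varphi(\mathbf w^\top\mathbf y)$ with $\varphi$ convex and Lipschitz on $[-\frac12,\frac12]$, such as the negative logarithmic return. The constant then depends on the Lipschitz constant of $\varphi$.

### 3.3 Markets That Separate Windows

Throughout this subsection and its proofs, the conditions of Theorem 3.1(ii) hold and $\tau$ exceeds a sufficiently large absolute constant. Put
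$$\gamma:=18c\le0.018,\qquad\zeta:=\tau^{-1/4}.$$
Let $\xi_t$ be independent uniform signs. Call the first $M\le m-1$ assets *active*, and give them the returns
$$y_a(t):=\tfrac16+\tfrac13\,\xi_t\,h_a(t).\tag{3}$$
The *loadings* $h_a(t)\in[0,1]$ depend only on earlier signs. All other assets have return zero and loading zero. No learner can expect to earn more than $\frac16$ per period in such a market. We steer the experts through the covariances alone.

Call time $t$ *typical* for window $j$ if $|\sum_{s=t-j}^{t-1}\xi_sh_a(s)|\le j\zeta/10$ for all $a\le M$. For distinct active assets $a$ and $b$, define
$$\Gamma(b,a):=\min_{e\le M}\ \frac1j\sum_{s=t-j}^{t-1}\big(h_b(s)-h_a(s)\big)h_e(s).$$
This measures how much riskier $b$ looks than $a$ to expert $j$ at time $t$.

**Lemma 3.7 (Trading Rules).** *Let $j\ge\tau^{3/5}$, and let $t$ be typical for $j$. Write $\mathbf w=\mathbf w_j(t)$ and $\mathbf w^-=\mathbf w_j(t-1)$. Then $\mathbf w$ holds only active assets, and:*

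- *(R1) if $\Gamma(b,a)>\zeta+\gamma$, then $w_b=0$;*
- *(R2) if $\Gamma(b,a)>\zeta$, then $w_b\le w_b^-$;*
- *(R3) if $\Gamma(b,a)>\zeta-\gamma$ and $\mathbf w^-=\mathbf e_a$, then $w_b=0$.*

*Proof.* See Appendix A. ∎

**Definition 3.8 (Separable Windows).** Let $n\ge2$ be a power of two. Windows $j_1<\dots<j_n$ in $[\tau^{3/5},\tau^{2/3}]$ are *$\phi$-separable* if the following holds for some $M\le\min\{m-1,\tau\}$. For each $k\in\{1,\dots,n-1\}$, there is a deterministic sequence of at most $2\tau^{2/3}$ loading vectors, called *pattern $k$*, with two properties.

1. At least a fraction $\phi$ of its times are marked as *test times*. Each test time $t$ carries two active assets $a(t)$ and $b(t)$ with $|h_{a(t)}(t)-h_{b(t)}(t)|\ge\frac12$.
2. Suppose the pattern is played after an arbitrary past, and all its times are typical for $j_1,\dots,j_n$. Then at each test time, expert $j_i$ holds $\mathbf e_{a(t)}$ if $i>k$ and $\mathbf e_{b(t)}$ if $i\le k$.

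These windows belong to $\mathcal N$ because $\tau\le N^{3/2}$. The next lemma adapts the randomized binary-search argument of Ben-David et al. (2009).

**Lemma 3.9 (Separation Forces Regret).** *If some $n$ windows are $\phi$-separable, then*
$$V\ge(K+1)\Big(\tfrac1{30}\sqrt{\phi\,\tau\log_2n}-5\tau^{2/5}\Big),$$
*even if the learner pays no transaction costs.*

*Proof.* See Appendix A. ∎

We use two families of windows. The first is spread over many scales.

**Lemma 3.10 (Windows at Different Scales).** *There are $n\asymp\log\tau$ windows that are $\frac1{32}$-separable.*

*Proof.* See Appendix A. ∎

In the second family, all windows are within five percent of one another. The experts are driven through a succession of pairs of almost identical assets. An expert that must buy into a pair pays the same cost for either member, so a faint signal decides which one it buys. The returns of the two members then diverge, and reversing the choice is not worth the cost.

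**Lemma 3.11 (Windows at One Scale).** *Let $2\le n\le\tau^{1/10}$ be a power of two, and let $\max\{\gamma,\tau^{-1/5}\}\le\beta\le0.018$. Suppose that either*

*(a) $\beta=\gamma$, or*

*(b) $\beta\le(336n)^{-2}$.*

*Then there are $n$ windows that are $\phi$-separable with $\phi\gtrsim\min\{1,m\beta\}$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.1(ii).* Let $s^*$ be the largest value of $\phi\log_2n$ over separable families. Lemma 3.10 gives $s^*\gtrsim\log\log N$. In particular, the term $5\tau^{2/5}$ in Lemma 3.9 is negligible, and it suffices to prove $s^*\gtrsim\Lambda(m)$. With $m':=\min\{m,\tau^{1/5}\}$, we have
$$\Lambda(m)\lesssim\log\log N+\log m'+\min\{1,mc\}\log N.\tag{4}$$

Lemma 3.11(a), with the largest admissible $n$, shows that
$$\gamma\ge\tau^{-1/5}\quad\Longrightarrow\quad s^*\gtrsim\min\{1,mc\}\log N.\tag{5}$$
If $\gamma>1/m'$, then (5) applies with $mc>1/18$, and $s^*\gtrsim\log N\ge\Lambda(m)$. So assume $\gamma\le1/m'$.

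If $m'\ge672^2$, apply Lemma 3.11(b) with $\beta=1/m'$ and the largest power of two $n$ satisfying $(336n)^2\le m'$. This gives $s^*\gtrsim\log m'$. For smaller $m'$, the same bound follows from $s^*\gtrsim\log\log N$.

It remains to treat the last term of (4) when $\gamma<\tau^{-1/5}$. If $m\ge\tau^{1/10}$, that term is $\lesssim\log m'$. Otherwise it is at most $\tau^{-1/10}\log N\le1$. Thus each term of (4) is $\lesssim s^*$. ∎

## 4 Concluding Remarks

For a fixed number of assets, we have determined the order of the minimax regret against all window sizes in the range of Theorem 3.1(ii). In the worst case, the cost rate sets a resolution. Above relative width $c$, the disagreement between windows shrinks as their lengths approach each other. Below it, the disagreement persists. A hierarchical aggregation rule that stops refining at this resolution is optimal.

Some questions remain open. When $m$ grows and $1/\log N\ll mc\ll1$, our bounds leave the gap stated in Corollary 3.2. The lower bound does not cover $m\le4$ or regimes longer than $N^{3/2}$. It also requires a very large $N_0$, so it describes growth rates and makes no prediction about particular markets.

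## AI Use Statement

The results and text of this paper were produced by an AI model (Claude). No numerical experiments were run.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

M. J. Best and R. R. Grauer. On the sensitivity of mean-variance-efficient portfolios to changes in asset means. *Review of Financial Studies*, 4(2), 1991.

A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39, 2000.

N. Buchbinder, S. Chen, J. Naor, and O. Shamir. Unified algorithms for online learning and competitive analysis. *COLT*, 2012.

A. Carpentier, C. Vernade, and Y. Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv:2010.10182, 2020.

N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

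N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 27(6), 1999.

P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

W. Han, A. Rakhlin, and K. Sridharan. Competing with strategies. *COLT*, 2013.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2), 1998.

M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1, 2001.

A. Inoue, L. Jin, and B. Rossi. Rolling window selection for out-of-sample forecasting with time-varying parameters. *Journal of Econometrics*, 196(1), 2017.

A. Jacobsen, E. Esposito, H. Qiu, and M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.

Y. Li, C. Lyu, and R. Wang. Adaptive window selection for financial risk forecasting. arXiv:2603.01157, 2026.

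Y.-C. Liu and C.-H. Hsieh. Cost-sensitive online window size selection for portfolio management. arXiv:2609.29887, 2026.

H. Markowitz. The optimization of a quadratic function subject to linear constraints. *Naval Research Logistics Quarterly*, 3, 1956.

X. Mei, V. DeMiguel, and F. J. Nogales. Multiperiod portfolio optimization with multiple risky assets and general transaction costs. *Journal of Banking and Finance*, 69, 2016.

M. H. Pesaran and A. Timmermann. Selection of estimation window in the presence of breaks. *Journal of Econometrics*, 137(1), 2007.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

Y. Wang, Y. Goude, and Q. Yao. Hedging memory horizons for non-stationary prediction via online aggregation. arXiv:2605.06541, 2026.

## A Technical Proofs

We begin with a fact about nested samples. Enlarge a sample of $J\ge2$ return vectors to one of size at most $(1+\varepsilon)J$. The changes in the sample mean and covariance satisfy
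$$\|\Delta\widehat{\boldsymbol\mu}\|_\infty\le\varepsilon,\qquad\max_{a,b}|\Delta\widehat\Sigma_{ab}|\le2\varepsilon.\tag{6}$$
Indeed, the mean averages vectors with entries in $[-\frac12,\frac12]$, and at most a fraction $\varepsilon$ of them are new. The covariance averages $\frac12(\mathbf y-\mathbf y')(\mathbf y-\mathbf y')^\top$ over pairs of observations. These matrices also have entries in $[-\frac12,\frac12]$, and at most a fraction $2\varepsilon$ of the pairs are new.

### Proof of Lemma 3.4

We may assume $|\mathcal V|\ge2$. Then $\varepsilon J\ge1$, so
$$\lambda:=\delta(J-1)\ge\delta J/2\ge3/2.$$
It suffices to prove $\sum_t\rho_{\mathcal V}(t)^2\lesssim\delta\kappa(\delta)J$ over a block of at most $J$ consecutive times. Let $t_0$ be the first time of the block.

*In-sample agreement.* Fix $t$, and write $\boldsymbol\mu=\widehat{\boldsymbol\mu}_J(t)$, $\Sigma=\widehat\Sigma_J(t)$ and $\mathbf w_j=\mathbf w_j(t)$. For $j\in\mathcal V$, (6) shows that the gradients of $f_{j,t}$ and $f_{J,t}$ on $\mathcal W$ differ by at most $3\varepsilon$ in each coordinate. Subgradients of the turnover penalty have entries in $[-c,c]$. The optimality condition for (1) therefore gives a vector $\mathbf g_j$ with $\|\mathbf g_j\|_\infty\le\delta$ and
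$$(\boldsymbol\mu-\Sigma\mathbf w_j+\mathbf g_j)^\top(\mathbf w-\mathbf w_j)\le0\qquad\text{for all }\mathbf w\in\mathcal W.\tag{7}$$
Let $j,k$ attain $\rho_{\mathcal V}(t)$, and put $\mathbf d:=\mathbf w_j-\mathbf w_k$. Then $\|\mathbf d\|_1\le2$ and $\|\mathbf d\|_2^2\le2$. By (7),
$$(\Sigma\mathbf w_j-\mathbf g_j)^\top\mathbf d\le\boldsymbol\mu^\top\mathbf d\le(\Sigma\mathbf w_k-\mathbf g_k)^\top\mathbf d.$$
Comparing the outer terms gives $\mathbf d^\top\Sigma\mathbf d\le4\delta$. Since $\mathbf w^\top\Sigma\mathbf w\le\frac12$ on $\mathcal W$, Cauchy–Schwarz then gives $|\boldsymbol\mu^\top\mathbf d|\le\sqrt{2\delta}+2\delta$. Also $|\boldsymbol\mu^\top\mathbf d|\le1$. Hence
$$(\boldsymbol\mu^\top\mathbf d)^2\le8\delta,\qquad\sum_{s=t-J}^{t-1}(\mathbf d^\top\mathbf y(s))^2=(J-1)\mathbf d^\top\Sigma\mathbf d+J(\boldsymbol\mu^\top\mathbf d)^2\le12\delta J.\tag{8}$$

*The bound with $m\log(e+1/\delta)$.* We pass from past to current returns by the elliptical potential argument used for linear bandits (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013). Let
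$$G_t:=\lambda I+\sum_{s=t_0}^{t-1}\mathbf y(s)\mathbf y(s)^\top,\qquad u_t:=\mathbf y(t)^\top G_t^{-1}\mathbf y(t).$$
By (8), $\mathbf d^\top G_t\mathbf d\le26\lambda$. Thus
$$\rho_{\mathcal V}(t)^2\le\min\{1,26\lambda u_t\}\le52\lambda\log(1+u_t)=52\lambda\log\frac{\det G_{t+1}}{\det G_t}.$$
The last matrix of the block has trace at most $m(\lambda+J/4)$. By the AM–GM inequality, the sum over the block is at most
$$52\lambda m\log\Big(1+\frac J{4\lambda}\Big)\le52\,\delta J\,m\log(e+1/\delta).$$

*The bound with $3^m$.* Here we use the piecewise affine dependence of a mean-variance portfolio on the mean (Markowitz, 1956). Let $H:=\Sigma+\delta I$. Let $\Phi(\mathbf g)$ be the maximizer of $(\boldsymbol\mu+\mathbf g)^\top\mathbf w-\frac12\mathbf w^\top H\mathbf w$ over $\mathcal W$, which is unique and continuous in $\mathbf g$. By (7), $\mathbf w_j=\Phi(\mathbf g_j+\delta\mathbf w_j)$, and likewise for $k$. The difference $\mathbf v$ of the two arguments satisfies $\|\mathbf v\|_\infty\le3\delta$.

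For a nonempty set $F$ of assets, let the columns of $U_F$ be an orthonormal basis of the vectors that are supported on $F$ and sum to zero. Put
$$Q_{F,t}:=U_F(U_F^\top HU_F)^{-1}U_F^\top,$$
with $Q_{F,t}:=0$ if $|F|=1$. A portfolio $\mathbf w$ with support $F$ equals $\Phi(\mathbf g)$ exactly when $\boldsymbol\mu+\mathbf g-H\mathbf w$ is constant on $F$ and no larger outside $F$. Hence the set of $\mathbf g$ for which $\Phi(\mathbf g)$ has support $F$ is convex, and on this set $\Phi(\mathbf g)-\Phi(\mathbf g')=Q_{F,t}(\mathbf g-\mathbf g')$.

These sets cut the segment between our two arguments into finitely many intervals. By continuity, $\mathbf d$ is a convex combination of the vectors $Q_{F,t}\mathbf v$. With $\mathbf z_t:=\mathbf y(t)-\boldsymbol\mu$, (8) now gives
$$\rho_{\mathcal V}(t)^2\le2(\mathbf d^\top\boldsymbol\mu)^2+2(\mathbf d^\top\mathbf z_t)^2\le16\delta+18m\delta^2\sum_F\|Q_{F,t}\mathbf z_t\|_2^2.\tag{9}$$

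For growing Gram matrices, sums involving higher powers of the inverse were studied by Carpentier et al. (2020). Our matrices also lose observations, so we use a different potential. Fix $F$ with $|F|\ge2$. Let $\mathbf x_s:=(U_F^\top\mathbf y(s),1)\in\mathbb R^{|F|}$ and $\Pi:=\mathrm{diag}(1,\dots,1,0)$. For $t_0\le t\le t_0+J$, put
$$B_t:=\sum_{s=t_0}^{t-1}\mathbf x_s\mathbf x_s^\top,\qquad C_t:=\lambda\Pi+\sum_{s=t-J}^{t_0-1}\mathbf x_s\mathbf x_s^\top,\qquad A_t:=B_t+C_t.$$
The last diagonal entry of $A_t$ is $J$, and its Schur complement is $(J-1)U_F^\top HU_F\succeq\lambda I$. So $A_t$ is positive definite, and block inversion gives
$$\|\Pi A_t^{-1}\mathbf x_t\|_2=\frac{\|Q_{F,t}\mathbf z_t\|_2}{J-1},\qquad\mathbf x_t^\top A_t^{-1}\mathbf x_t\le\frac1J+\frac m\lambda\le m.$$

Define $\Psi_t:=\mathrm{tr}(A_t^{-1}C_t)\in[0,m]$. The matrix $A':=A_t+\mathbf x_t\mathbf x_t^\top=B_{t+1}+C_t$ satisfies $A'\succeq A_{t+1}$. Therefore
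$$\Psi_{t+1}=|F|-\mathrm{tr}(A_{t+1}^{-1}B_{t+1})\le|F|-\mathrm{tr}(A'^{-1}B_{t+1})=\mathrm{tr}(A'^{-1}C_t).$$
By the Sherman–Morrison formula and $C_t\succeq\lambda\Pi$,
$$\Psi_t-\Psi_{t+1}\ge\frac{\mathbf x_t^\top A_t^{-1}C_tA_t^{-1}\mathbf x_t}{1+\mathbf x_t^\top A_t^{-1}\mathbf x_t}\ge\frac{\delta\,\|Q_{F,t}\mathbf z_t\|_2^2}{(m+1)(J-1)}.$$
Summing over the block yields $\sum_t\|Q_{F,t}\mathbf z_t\|_2^2\le m(m+1)J/\delta$. Substituting into (9),
$$\sum_t\rho_{\mathcal V}(t)^2\le\big(16+18m^2(m+1)2^m\big)\delta J\lesssim3^m\delta J.\qquad∎$$

### Proof of Lemma 3.5

Let $\mathbf g_t:=(\tilde\ell(\mathbf u_i,t))_{i\le n}$. For every feasible $\mathbf p^*$, optimality in (2) gives
$$\eta\,\mathbf g_t^\top(\mathbf p(t+1)-\mathbf p^*)\le\mathrm{KL}(\mathbf p^*\|\mathbf p(t))-\mathrm{KL}(\mathbf p^*\|\mathbf p(t+1))-\mathrm{KL}(\mathbf p(t+1)\|\mathbf p(t)).$$
Take $\mathbf p^*=\mathbf p(t)$, and write $\Delta:=\mathbf p(t)-\mathbf p(t+1)$. By Pinsker's inequality,
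$$\|\Delta\|_1^2\le\eta\,\mathbf g_t^\top\Delta\le\tfrac12\eta\,\sigma(t)\|\Delta\|_1.$$
Hence $\|\mathbf q(t+1)-\mathbf q(t)\|_1\le\eta\sigma(t)$ and $\mathbf g_t^\top\Delta\le\eta\sigma(t)^2/4$.

Next take $\mathbf p^*=(\mathbf e_i+\mathbf 1/n)/2$, so that $\mathbf q(t)-\mathbf e_i=2(\mathbf p(t)-\mathbf p^*)$. The divergence between feasible vectors is at most $\log(2n)$. Telescoping gives
$$\sum_{t\in I}\mathbf g_t^\top(\mathbf q(t)-\mathbf e_i)\le\frac{2\log(2n)}\eta+\frac\eta2\sum_{t\in I}\sigma(t)^2.$$
As in the proof of Theorem 3.1 of Liu and Hsieh (2026), the triangle inequality gives
$$\tilde\ell(\mathbf u,t)\le\mathbf g_t^\top\mathbf q(t)+c\|\mathbf q(t)-\mathbf q(t-1)\|_1,$$
where $\mathbf q(0):=\mathbf q(1)$. The last term is at most $2c$ at the first time of $I$. At later times it is at most $c\eta\sigma(t-1)\le\eta\sigma(t-1)^2$. Adding the bounds proves the lemma. ∎

### Proof of Lemma 3.7

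Let $\bar{\mathbf z}:=\frac1j\sum_s\xi_s\mathbf h(s)$ and $G_a:=\frac1j\sum_sh_a(s)\,\mathbf h(s)^\top\mathbf w\in[0,1]$, with both sums taken over the window. For an active asset $a$, (3) gives
$$9\,\partial_af_{j,t}(\mathbf w)=\frac32+3\bar z_a-\frac j{j-1}\big(G_a-\bar z_a\,\bar{\mathbf z}^\top\mathbf w\big).$$
Since $\|\bar{\mathbf z}\|_\infty\le\zeta/10$ and $j\ge\tau^{3/5}$, this is within $\zeta/2$ of $\frac32-G_a$. In particular, it exceeds $\gamma$. The partial derivative for an inactive asset is zero.

Moving a small mass $x$ between two assets raises nine times the penalty in (1) by at most $\gamma x$. If an inactive asset were held, moving some of it to an active asset would thus improve (1). So $\mathbf w$ holds only active assets, and consequently $G_b-G_a\ge\Gamma(b,a)$.

Now suppose the conclusion of one of the rules fails, and move a small mass $x$ from $b$ to $a$. This raises $9f_{j,t}$ by at least $(\Gamma(b,a)-\zeta)x-O(x^2)$. The turnover changes by at most $2x$ in (R1). It changes by at most $0$ in (R2), because $w_b>w_b^-$. It changes by $-2x$ in (R3), because $w_b>w_b^-$ and $w_a<w_a^-$. In each case the objective in (1) strictly increases, a contradiction. ∎

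### Proof of Lemma 3.9

*The market.* Let $D:=\log_2n\le\log_2\tau$. Split the horizon into $K+1$ segments of length $\lfloor\tau\rfloor$ or $\lceil\tau\rceil$. Each segment begins with $D$ epochs of length $\lfloor\tau/D\rfloor$. At the start of a segment, all indices $1,\dots,n$ are *alive*.

In each epoch, choose the $k$ that splits the live indices into equal halves, and play as many complete copies of pattern $k$ as fit. The epoch then has at least $\phi\tau/(2D)$ test times. Let
$$X:=\sum_t\xi_t\big(h_{a(t)}(t)-h_{b(t)}(t)\big),$$
summed over these test times. Keep the upper half alive if $X\ge0$, and the lower half otherwise. All unused times, including the initial history, have zero loadings.

One window $j^*$ survives each segment, and the comparator follows it throughout that segment. The comparator thus switches at most $K$ times. The learner's expected return is at most $\frac16$ per period, so it suffices to bound the excess of $j^*$ over this amount in one segment.

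*Return of the survivor.* By the Azuma–Hoeffding inequality and a union bound, all times of the segment are typical for all $j_i$, except with probability at most $4\tau^3\exp(-\tau^{1/10}/200)$.

At test times, let $\mathbf w^\circ(t)$ be the vertex that Definition 3.8 prescribes for $j^*$. At other times, let $\mathbf w^\circ(t):=\mathbf w_{j^*}(t)$. When all times are typical, the return of $j^*$ equals $\frac16+\frac13\xi_t\mathbf h(t)^\top\mathbf w^\circ(t)$. Both quantities always lie in $[-\frac12,\frac12]$, so replacing one by the other changes the expected total by at most $1$.

Whether $t$ is a test time is determined by the earlier signs. If it is not, flipping $\xi_t$ changes none of $j^*$, $\mathbf h(t)$ and $\mathbf w_{j^*}(t)$. Such times therefore contribute zero to $\mathbb E\sum_t\xi_t\mathbf h(t)^\top\mathbf w^\circ(t)$. The test times of an epoch contribute
$$\tfrac12\sum_t\xi_t\big(h_{a(t)}(t)+h_{b(t)}(t)\big)+\tfrac12|X|.$$
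Conditionally on the signs before the epoch, the first term has mean zero, and $X$ is a weighted sum of independent signs with variance at least $\phi\tau/(8D)$. Khintchine's inequality $\mathbb E|X|\ge\sqrt{\mathbb EX^2/3}$ shows that the expected excess return in the segment is at least
$$\frac D6\sqrt{\frac{\phi\tau}{24D}}-1\ge\frac1{30}\sqrt{\phi\tau D}-1.$$

*Costs of the survivor.* Comparing $\mathbf w_j(t)$ with $\mathbf w_j(t-1)$ in (1) gives
$$c\|\mathbf w_j(t)-\mathbf w_j(t-1)\|_1\le f_{j,t}(\mathbf w_j(t))-f_{j,t}(\mathbf w_j(t-1)).$$
Apply (6) to compare each of two consecutive windows with their union. This gives $|f_{j,t+1}-f_{j,t}|\le4/j$ on $\mathcal W$. Also $|f_{j,t}|\le1$. By telescoping, every expert $j\ge\tau^{3/5}$ pays at most $2+4\tau^{2/5}$ in a segment, on every return sequence.

Summing over the segments gives the stated lower bound on the expected regret of any learner. Some realization of the signs attains it. ∎

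### Proof of Lemma 3.10

Take $M=2$ and $j_i:=16^{i-1}\lceil\tau^{3/5}\rceil$. Let $n$ be the largest power of two with $j_n\le\tau^{2/3}$, so that $n\asymp\log\tau$.

Pattern $k$ has length $2j_n$ and period $16j_k$. A period consists of $14j_k$ steps with $\mathbf h=(\frac12,1)$, followed by $2j_k$ steps with $\mathbf h=(1,\frac12)$. The test times are the last $j_k$ times of each period in the second half of the pattern. They form a fraction $\frac1{32}$ of the pattern, and at these times all $n$ windows lie inside it.

At a test time, a window $j_i$ with $i\le k$ contains only steps of the second kind, so $\Gamma(1,2)\ge\frac14$. A window with $i>k$ spans a whole number of periods, so
$$\Gamma(2,1)\ge\tfrac78\cdot\tfrac14-\tfrac18\cdot\tfrac12=\tfrac5{32}.$$
Both values exceed $\zeta+\gamma$. By (R1), the first group holds $\mathbf e_2$ and the second holds $\mathbf e_1$. ∎

### Proof of Lemma 3.11

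*Assets and windows.* Let
$$S:=\min\big\{\lfloor(m-3)/2\rfloor,\ \lfloor0.018/\beta\rfloor\big\}\ge1.$$
The active assets form pairs $(a_r,b_r)$ for $r=0,\dots,S$, so $M=2S+2\le\min\{m-1,\tau\}$. Let $J$ be the largest multiple of $2n$ with $84J\le\tau^{2/3}$. Put
$$L:=\lfloor\beta J\rfloor,\qquad\theta:=\frac1{84n},\qquad j_i:=4\Big(20J+\big(i-\tfrac12\big)\frac Jn\Big)\in[80J,84J].$$

*Pattern $k$.* A *round* consists of one *signal step* followed by three *stage steps*. The pattern has $21J$ preparatory rounds and then $9J$ working rounds. Its length is $120J\le2\tau^{2/3}$.

A *positive* signal step gives loading $1-\theta$ to every $a_r$ and loading $1$ to every $b_r$. A *negative* signal step does the reverse. The signal steps of the last $10J+kJ/(2n)$ preparatory rounds are negative, and all others are positive.

The stage steps of the working rounds run stages $r=0,\dots,S$ in order. Stage $r$ consists of:

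1. $360L$ *entry steps*, with loading $\frac12$ on pair $r$ and $1$ on the other pairs;
2. $L$ *test steps*, with loading $1$ on $a_r$ and $0$ on every other asset;
3. if $r<S$, $720L$ *exit steps*, with loading $1$ on pair $r$ and $\frac12$ on the other pairs.

The stages use $1081SL+361L\le1442S\beta J<27J$ steps, so they fit. All other stage steps have zero loadings.

The test times are the test steps of the stages $r\ge1$, with $a(t)=a_r$ and $b(t)=b_r$. Their fraction is $SL/(120J)\gtrsim S\beta\gtrsim\min\{1,m\beta\}$. This verifies the first property in Definition 3.8. For the second, assume that all times of the pattern are typical.

*The signal.* At any time in the working rounds, each window $j_i$ lies inside the pattern. It contains every negative signal step and every earlier working step, since these lie at most $4(10.5J+9J)<80J$ steps back. The window contains $j_i/4$ signal steps. The numbers $n_+$ and $n_-$ of positive and negative ones therefore satisfy
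$$n_+-n_-=\big(i-k-\tfrac12\big)J/n,\qquad n_\pm\le21J.$$
Fix $i$. Write $(g_r,\bar g_r):=(a_r,b_r)$ if $i>k$, and $(g_r,\bar g_r):=(b_r,a_r)$ if $i\le k$. We must show that expert $j_i$ holds $\mathbf e_{g_r}$ at the test steps of each stage $r\ge1$.

All estimates below hold for every $e$ in the definition of $\Gamma$. If $i>k$, the signal steps contribute to $j_i\Gamma(\bar g_r,g_r)$ at least
$$\theta(1-\theta)n_+-\theta n_-\ge\theta\Big(\frac J{2n}-21J\theta\Big)=21J\theta^2.$$
If $i\le k$, the same holds with $n_+$ and $n_-$ exchanged. The only stage steps that distinguish $a_r$ from $b_r$ are the test steps of stage $r$, and each contributes at least $-1$. During the working rounds, it follows that
$$\Gamma(\bar g_r,g_r)\ge\begin{cases}\theta^2/4&\text{up to and including the first test step of stage }r,\\ \theta^2/4-\beta&\text{afterwards}.\end{cases}\tag{10}$$
Since $n\le\tau^{1/10}$, we have $\theta^2/4>\zeta$.

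*The forced trades.* Let $I_r$ be the time interval from the first to the last test step of stage $r$. Take $t\in I_r$ and $r'\ne r$, and consider $j_i\Gamma(a_{r'},a_r)$.

- Signal steps, and stages other than $r$ and $r'$, contribute zero.
- Stage $r'$ has either not begun or is complete. If it is complete, its entry, test and exit steps contribute at least $-180L+0+180L=0$.
- The entry steps of stage $r$ contribute at least $90L$, and its test steps at least $-L$.

The same bounds hold for $\Gamma(b_{r'},b_r)$. Both quantities are therefore at least
$$\frac{89L}{84J}\ge1.05\beta>\zeta+\gamma,$$
where we used $\beta\ge\max\{\gamma,\tau^{-1/5}\}$. By (R1), the expert holds only pair $r$ throughout $I_r$.

*Case (a).* Fix $r\ge1$. During $I_0$, the expert holds none of $\bar g_r$. By (10) and (R2), it buys none up to and including the first time of $I_r$. At that time it therefore holds $\mathbf e_{g_r}$. For the rest of $I_r$, (10) and $\beta=\gamma$ give $\Gamma(\bar g_r,g_r)>\zeta-\gamma$. By (R3) and induction on time, the expert keeps $\mathbf e_{g_r}$ throughout $I_r$.

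*Case (b).* Here $\theta^2/4=(168n)^{-2}\ge4\beta$. By (10), $\Gamma(\bar g_r,g_r)\ge3\beta>\zeta+\gamma$ throughout $I_r$. By (R1), the expert again holds $\mathbf e_{g_r}$. ∎
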